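# Sparsification by Label Noise Can Take Doubly Exponential Time in ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Cornacchia, Hązła, Nachum and Yehudayoff observed that label noise makes ReLU neurons fire less often. They analyzed the effect in networks with one hidden layer and frozen output weights $\pm1$. We determine how slow the effect is in that model.

Fix a finite dataset with no two parallel inputs. Take $2k$ randomly initialized neurons, a small constant $\epsilon$, and a learning rate $h$ below a small multiple of $\epsilon$, where all constants may depend on the dataset. Under the logistic loss and any fixed positive noise level, the time until an $\epsilon$ fraction of the neurons have changed their firing pattern is $\exp(e^{\Theta(\epsilon k)}/h)$, with high probability as $k\to\infty$. Without noise it is only $e^{\Theta(\epsilon k)}/h$. With the hinge loss, or with label smoothing in place of noise, it is infinite.

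For the standard basis, the logistic loss, a fixed positive noise level and $h\to0$, we compute the decay curve. At time $\exp(e^{\tau k}/h)$ the fraction of active neurons tends to $(1+\sqrt{1-4\tau})/4$ if $0<\tau<1/4$, and every neuron is dead if $\tau>1/4$.

## 1 Introduction

Corrupting labels during training is a simple regularizer, and it leaves a visible trace in a ReLU network. Cornacchia, Hązła, Nachum and Yehudayoff [1] replaced the label in each SGD step, with probability $p$, by a uniformly random one. In their experiments the trained neurons fired much less often.

Their theorem on neuron death concerns a hidden layer of $2k$ neurons with frozen output weights, trained on the standard basis with the hinge loss and $p=1$. A learning rate $h\ge1$ kills every neuron, while $h\le 1/k$ leaves about half of them active [1, Theorem 4]. They also propose tuning $p$ to reach intermediate levels of sparsity.

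*How much sparsity can label noise produce in this model at a moderate learning rate?*

One may suspect that the neurons survive only because the inputs are orthogonal, or because the hinge loss stops updating. We show that a wide network resists sparsification on every fixed dataset without parallel inputs, and under the logistic loss as well. We measure this as follows.

**Definition 1.** The *firing pattern* of a neuron with weights $w$ is the set of training inputs $x$ with $w\cdot x>0$. Let $R_t$ be the fraction of neurons whose pattern has changed at least once by time $t$, and let
$$T_\epsilon=\min\{t:R_t\ge\epsilon\}.$$
The *activity* $\alpha_t$ is the fraction of neurons that fire at time $t$, averaged over the training inputs.

Thus $2k\alpha_t$ is the typical number of active neurons of [1]. Since $|\alpha_t-\alpha_0|\le R_t$, a lower bound on $T_\epsilon$ is a lower bound on the time needed to sparsify.

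### Our Contribution

In Section 4 we determine $T_\epsilon$ for every finite dataset with no two parallel inputs. For a small fixed $\epsilon$, a learning rate below a small multiple of $\epsilon$, and $k\to\infty$, the following holds with high probability.

| Training | $T_\epsilon$ |
|---|---|
| logistic loss, no noise | $e^{\Theta(\epsilon k)}/h$ |
| logistic loss, label noise with fixed $p>0$ | $\exp\big(e^{\Theta(\epsilon k)}/h\big)$ |
| logistic loss, label smoothing with fixed $p>0$ | $\infty$ |
| hinge loss, arbitrary labels | $\infty$ |

So label noise *delays* the change of firing patterns, by exactly one exponential. The last row extends the survival statement of [1] from the standard basis to all these datasets, and from $h\le1/k$ to learning rates independent of the width.

In Section 5 we obtain exact limits for the standard basis. Under the logistic loss with $h\to0$, noise lowers the activity from $1/2$ to $1/4$ on the doubly exponential scale, and then the activity jumps to zero. Before the jump, the noisy network is denser than a noise-free network trained for the same time. Under the hinge loss of [1], the final activity is $(1-h)/2$ for each fixed $h<1$, so the threshold $h\ge1$ is sharp.

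The dataset is fixed while the width grows, and our constants can be exponentially large in the number of inputs. The results therefore do not conflict with the experiments of [1], which train both layers or use far more inputs than neurons.

## 2 Related work

The model with frozen output weights comes to [1] from Brutzkus et al. [2]. In smooth models, label noise creates a drift towards flat minima on a time scale polynomial in $1/h$ [3, 4, 5]. It also drives two-layer linear networks out of the lazy regime when both layers are trained [6]. Our network is linear in its trainable weights as long as no pattern changes, so that drift is absent. Neuron death has been modelled by absorbed random walks in [7].

The closest lower bounds come from lazy training. Du et al. [8] show that few patterns change under gradient descent on the square loss. We use their kernel and their counting of neurons near a kink. Ji and Telgarsky [9] treat the logistic loss on separable data, with width polylogarithmic in the number of steps. Our noise-free lower bound is of the same kind and serves as the point of comparison.

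For noisy labels, Ji, Li and Telgarsky [10] analyze early-stopped gradient descent with width polynomial in the number of steps. Oberweis and Cayci [11] bound the exit time from the lazy regime for a Langevin approximation of SGD. Mandal, Lin and Srikant [12] exploit the fact that soft labels require less movement of the weights. We know of no earlier lower bound on this exit time that is doubly exponential in the width.

The perceptron cycling theorem [13] says that mistake-driven updates from a finite set keep the weights bounded. Applied to the whole network, its constant depends on $k$, and it does not cover the logistic loss. Its induction over subspaces is the idea behind our Lemmas 1 and 3. The potential in Lemma 3 is also similar in spirit to the invariant regions for toric differential inclusions [14]. Lemma 4 is a version of Hajek's drift argument [15].

## 3 Preliminaries

The dataset consists of nonzero inputs $x_1,\dots,x_n\in\mathbb R^d$, no two of them parallel, with labels $y_i\in\{\pm1\}$. Hidden biases are included by appending a coordinate $1$ to the inputs, and then it suffices that the inputs are distinct. As in [1, Theorem 4], the network is
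$$N(x)=\sum_{r=1}^{2k}v_r\operatorname{ReLU}(w_r\cdot x),\qquad v_1=\dots=v_k=1,\quad v_{k+1}=\dots=v_{2k}=-1 .$$
Only the $w_r$ are trained. They are initialized independently from the uniform measure $\mu$ on $[-1,1]^d$.

At step $t$ we draw a uniform index $i_t$. The label $\tilde y_t$ is $y_{i_t}$ with probability $1-p$, and is uniform in $\{\pm1\}$ otherwise. Every pair $(x_i,\pm1)$ thus has probability at least $p/(2n)$. For a loss $L(-yN(x))$, the update is
$$w_r^{(t+1)}=w_r^{(t)}+v_r\,g_t\,x_{i_t}\mathbf 1[w_r^{(t)}\cdot x_{i_t}>0],\qquad g_t=h\tilde y_tL'(-m_t),\tag{1}$$
where $m_t=\tilde y_tN^{(t)}(x_{i_t})$ is the margin.

The hinge loss is $L(\xi)=\operatorname{ReLU}(\beta+\xi)$ with $\beta\ge0$. The logistic loss is $L(\xi)=\log(1+e^\xi)$, and it satisfies
$$\tfrac h2\,e^{-\max\{m_t,0\}}\le|g_t|\le h\,e^{-\max\{m_t,0\}} .\tag{2}$$
Label smoothing replaces $g_t$ by its expectation over $\tilde y_t$. In all cases $|g_t|\le h$.

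We keep track of the total signed step taken on each input:
$$s^{(t)}_i=\sum_{u<t:\ i_u=i}g_u,\qquad S_t=\max_{u\le t}\|s^{(u)}\|_\infty .$$
The abbreviation w.h.p. means with probability tending to $1$ as $k\to\infty$.

## 4 Label Noise Delays the Change of Firing Patterns

**Theorem 1.** *For every dataset as in Section 3 there are constants $c,C>0$, depending only on the inputs, with the following property. Let*
$$C(h+k^{-0.4})\le\epsilon\le c,\tag{3}$$
*and train with the logistic loss. Then w.h.p., uniformly in $h,\epsilon,p$:*

*(a) If $p=0$, then $\;e^{c\epsilon k}/h\le T_\epsilon\le e^{C\epsilon k}/h$.*

*(b) If $e^{-c\epsilon k}\le p\le1$, then $\;e^{c\epsilon k}/h\le \log T_\epsilon\le e^{C\epsilon k}/h$.*

The proof is in Appendices A and B. We outline it here.

**A single input.** To change an $\epsilon$ fraction of the patterns, $|s_1|$ must reach order $\epsilon$. On the way, $|N(x_1)|$ becomes of order $\epsilon k$. By (2), an outward step then has length $he^{-\Theta(\epsilon k)}$, so $e^{\Theta(\epsilon k)}/h$ such steps are needed. Without noise they accumulate undisturbed. With noise, a single opposite label moves $s_1$ back by at least $h/2$. The network must therefore wait for an exponentially long run with almost no opposite labels.

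**Several inputs.** Two difficulties arise. First, the updates (1) do not commute, so steps that cancel in $s$ need not cancel in $w_r$. The errors could add up over time. Lemma 1 shows that they do not: every neuron stays within $O(S_t)$ of its initialization, whatever the number of steps.

Second, an input with small output allows steps of full length in both directions, and these steps move the other outputs. Lemma 3 constructs a potential that no such step can increase. Only exponentially short steps increase it, which restores the picture for a single input.

If those short steps are absent, the potential never increases.

**Theorem 2.** *Under (3), and with the constants of Theorem 1, w.h.p. over the initialization we have $T_\epsilon=\infty$ in both of the following cases:*

*(a) the hinge loss with $\beta\le c\epsilon k$, simultaneously for all sequences of indices $i_t$ and labels $\tilde y_t$;*

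*(b) the logistic loss with label smoothing and $e^{-c\epsilon k}\le p\le 1$, simultaneously for all sequences of indices.*

In particular, under the hinge loss only an $O(h+\beta/k+k^{-0.4})$ fraction of the neurons ever change their pattern, even if an adversary chooses the labels.

## 5 Slow Decay and Sudden Death over the Standard Basis

The upper bounds of Theorem 1 say that patterns change, but not in which direction. For the inputs $e_1,\dots,e_d$, with $d$ fixed and arbitrary labels, we can follow the activity itself. Write
$$T(\tau)=\big\lceil\exp(e^{\tau k}/h)\big\rceil .$$

**Theorem 3.** *Train over the standard basis with the logistic loss and a learning rate $h=h(k)\to0$.*

1. *Fix $p\in(0,1]$ and $0<\tau<1/4$. Then, in probability,*
$$\alpha_{T(\tau)}\longrightarrow\frac{1+\sqrt{1-4\tau}}4 .$$
2. *Fix $p\in(0,1]$ and $\tau>1/4$. Then w.h.p. no neuron fires for any training input at time $T(\tau)$.*
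3. *For $p=0$, we have $\sup_{t\ge e^k/h}|\alpha_t-1/4|\to0$ in probability.*

Let $a(p)$ be the expected typical number of active neurons after training. In [1] it is shown that $a(p)$ is continuous for a fixed network and training time, and it is suggested that $a(0)$ is much larger than $a(1)$. Theorem 3 shows what happens to this picture in wide networks at time $T(\tau)$.

For $\tau<1/4$, the limit of $a(p)/(2k)$ is the same for all fixed $p>0$, and it is strictly *larger* than the limit at $p=0$. For $\tau>1/4$, every fixed $p>0$ kills the network. In neither range does a fixed noise level give a live network that is sparser than the noise-free one.

The last theorem covers the constant learning rates left open in [1, Theorem 4].

**Theorem 4.** *Fix $h\in(0,1)$ and $p\in(0,1]$. Train over the standard basis with the hinge loss and $\beta=0$. Then $\lim_{t\to\infty}\alpha_t$ tends to $(1-h)/2$ in probability as $k\to\infty$.*

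Hence no fixed $h<1$ kills the network, and the linear dependence on $h$ in Theorem 2 cannot be improved. The proofs are in Appendices C and D.

## 6 Conclusion

With a frozen output layer, a fixed dataset without parallel inputs, and a small learning rate, label noise holds a wide ReLU network in place. Under the logistic loss it turns an exponential waiting time into a doubly exponential one. A theory of fast sparsification by label noise must therefore use something that this setting lacks, such as a trained output layer, a large learning rate, or a dataset that is large relative to the width. Our constants leave the last option wide open. How many inputs, as a function of the width, does label noise need in order to sparsify in polynomial time?

## Appendix A. Four lemmas

In Appendices A and B, all constants depend only on the inputs, and $k$ is sufficiently large. We call $\mathbf 1[w\cdot x_i>0]$ the $i$-th *gate* of $w$. Lemmas 1 and 2 apply to the weight update in (1) with arbitrary indices $i_t$ and arbitrary real numbers $g_t$.

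### A.1 A single neuron

**Lemma 1.** *There is $C_1$ such that $|(w_r^{(t)}-w_r^{(0)})\cdot x_i|\le C_1S_t$ for all $r,i,t$ and every initialization.*

*Proof.* We prove a stronger claim by induction on the size of $I\subseteq\{1,\dots,n\}$.

*Claim.* There is $C_I$ with the following property. Suppose that for $0\le t\le T$,
$$w_t=w_0+\eta_t+\sum_{u<t:\ i_u\in I}g_ux_{i_u}\mathbf 1[w_u\cdot x_{i_u}>0],\qquad\eta_0=0 .$$
Suppose also that $\|\eta_t-\eta_u\|\le D$ and $\|s^{(t)}-s^{(u)}\|_\infty\le D$ for all $u,t\le T$. Then $\|w_t-w_0\|\le C_ID$ for all $t\le T$.

For $I=\emptyset$ take $C_I=1$. Otherwise put
$$\Xi=\max_i\|x_i\|,\qquad C'=(1+\Xi)\max_{j\in I}C_{I\setminus\{j\}}.$$
Let $t_0$ be the first time at which $|w_t\cdot x_j|>\Xi C'D$ for some $j\in I$, with $t_0=\infty$ if there is none.

For $t<t_0$, the vector $w_t-w_0-\eta_t$ lies in the span of $\{x_i:i\in I\}$. Its inner product with each of these $x_i$ has absolute value at most $2\Xi C'D+\Xi D$. Since $\max_{i\in I}|w\cdot x_i|$ is a norm on that span, $\|w_t-w_0\|=O(D)$. One step has length at most $(1+\Xi)D$, so the same bound holds at $t_0$ when $t_0\le T$.

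Now let $t>t_0$, and suppose that gate $j$ is constant at times $t_0,\dots,t-1$. On $[t_0,t]$ we can move the steps with index $j$ into $\eta$. The new $\eta$ has oscillation at most $(1+\Xi)D$. The claim for $I\setminus\{j\}$, started at $t_0$, gives $\|w_t-w_{t_0}\|\le C'D$. By the definition of $t_0$, gate $j$ is then unchanged at time $t$ too. By induction on $t$, the bound $\|w_t-w_{t_0}\|\le C'D$ holds up to time $T$. This proves the claim.

To get the lemma, take $I=\{1,\dots,n\}$, $\eta=0$ and $D=2S_t$, with $v_rg_u$ in place of $g_u$. ∎

### A.2 The wide network

Define $\phi_i(w)=x_i\mathbf 1[w\cdot x_i>0]$, an element of the Hilbert space $L^2(\mu;\mathbb R^d)$.

No two inputs are parallel. So for each $j$ there is $\omega_j\in(-1,1)^d$ with $\omega_j\cdot x_j=0$ and $\omega_j\cdot x_i\ne0$ for $i\ne j$. Fix a small closed cube $\Omega_j\subset(-1,1)^d$ centered at $\omega_j$, on which $w\cdot x_i\neq0$ for all $i\neq j$.

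Inside $\Omega_j$, the function $\sum_is_i\phi_i$ is constant on each side of the hyperplane $w\cdot x_j=0$, and its two values differ by $s_jx_j$. Hence the $\phi_i$ are linearly independent. Put
$$\theta^{(t)}=\sum_is_i^{(t)}\phi_i,\qquad z_i^{(t)}=\langle\theta^{(t)},\phi_i\rangle .$$
Then $\theta^{(0)}=0$ and $\theta^{(t+1)}=\theta^{(t)}+g_t\phi_{i_t}$.

**Lemma 2.** *There are constants $0<c_2\le1\le C_2$ and an event $G$, which depends only on the initialization and holds w.h.p., such that on $G$ the following is true for all sequences $(i_t,g_t)$, all $t$, and all $\rho\in[k^{-0.4},c_2]$.*

*(i) If $S_t\le\rho$, then $R_t\le C_2\rho$ and, for every $i$,*
$$\Big|\frac{N^{(t)}(x_i)}{2k}-z_i^{(t)}\Big|\le C_2\rho^2+k^{-0.4}.$$

*(ii) If $S_t\ge\rho$ and all $|g_u|\le\rho$, then $R_t\ge c_2\rho$.*

*Proof.* The event $G$ consists of two conditions:

- $|N^{(0)}(x_i)|\le k^{0.55}$ for every $i$.
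- For each sign, the empirical measure of the initial weights of the $k$ neurons with that sign is within $k^{-0.45}$ of $\mu$ on every intersection of at most $2d+2$ half-spaces.

The first holds w.h.p. by Chebyshev's inequality, since $N^{(0)}(x_i)$ has mean zero and variance $O(k)$. For the second we use [16]: over a class of VC dimension $D$, a deviation above $\eta$ has probability at most $4(2k+1)^De^{-k\eta^2/8}$.

(i) Call a neuron exceptional if $|w_r^{(0)}\cdot x_j|\le C_1\rho$ for some $j$. Each $w\cdot x_j$ has a bounded density under $\mu$, so an $O(\rho)$ fraction of the neurons are exceptional. By Lemma 1 the others keep all their gates up to time $t$. This bounds $R_t$.

For a neuron that keeps its gates, $w_r^{(t)}=w_r^{(0)}+v_r\sum_js_j^{(t)}\phi_j(w_r^{(0)})$. Its contribution to $N(x_i)$ therefore changes by exactly
$$\sum_js_j^{(t)}\,\phi_j(w_r^{(0)})\cdot\phi_i(w_r^{(0)}) .$$
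For an exceptional neuron, both this expression and the true change are $O(\rho)$, by Lemma 1. On $G$, the average of the expression over $r$ is $z_i^{(t)}+O(\rho k^{-0.45})$. Hence $N^{(t)}(x_i)/(2k)=z_i^{(t)}+O(\rho^2+k^{-0.45})$.

(ii) Since $R_t$ is nondecreasing, we may take $t$ to be the first time with $S_t\ge\rho$. Then $S_t\le2\rho$, and $|s_j^{(t)}|\ge\rho$ for some $j$. If $c_2$ is small, Lemma 1 shows that the neurons initialized in $\Omega_j$ keep all gates other than $j$. Let
$$\Delta=\sum_{i\ne j}s_i^{(t)}\phi_i(\omega_j)\cdot x_j .$$
Suppose such a neuron also keeps gate $j$. Then $w_r\cdot x_j$ changes by $v_r\Delta$ if the gate is $0$, and by $v_r(\Delta+s_j^{(t)}\|x_j\|^2)$ if the gate is $1$.

On at least one side of the hyperplane, this change has absolute value at least $\rho\|x_j\|^2/2$. For one sign of $v_r$, it points towards the hyperplane. Consider the neurons of that sign that start in $\Omega_j$, on that side, with $0<|w_r^{(0)}\cdot x_j|<\rho\|x_j\|^2/2$. None of them can keep gate $j$. Their region is an intersection of $2d+2$ half-spaces and has measure at least a constant times $\rho$. The conclusion follows from $G$ and $\rho\ge k^{-0.4}$. ∎

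### A.3 A potential

Let $E$ be the span of the $\phi_i$, and let $M=\max\{1,\|\phi_1\|,\dots,\|\phi_n\|\}$.

**Lemma 3.** *There is $C_3$ such that for every $\lambda>0$ there is a function $F:E\to\mathbb R$ with $F(\theta)\ge\|\theta\|^2$ and $F(0)=F_0:=C_3\lambda^2$, which has the following properties. Let $\theta\in E$, $z_j=\langle\theta,\phi_j\rangle$, and $\theta'=\theta+g\phi_i$ with $|g|\le\lambda$.*

*(i) We have $F(\theta')-F(\theta)\le2M|g|\,\|\theta'\|$. Moreover, $F(\theta')\le F(\theta)$ unless $\operatorname{sign}(g)z_i>\lambda$.*

*(ii) If $F(\theta)>F_0$ and $|z_i|=\max_j|z_j|$, then $|z_i|>\lambda$. If also $gz_i<0$, then*
$$F(\theta')\le\max\{F_0,\ F(\theta)-2\lambda|g|\}.$$

*Proof.* Let $P_I$ be the orthogonal projection onto the span of $\{\phi_j:j\in I\}$. Let $\kappa>0$ be the least distance from any $\phi_j$ to the span of the others. Define $Q>1$ by $\kappa\sqrt{Q-1}=6M^2$, and set
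$$F(\theta)=\max_{I\subseteq\{1,\dots,n\}}\Big(\|\theta-P_I\theta\|^2+Q^{|I|}\lambda^2\Big).$$
Then $F(\theta)\ge\|\theta\|^2$ and $F(0)=Q^n\lambda^2$, so $C_3=Q^n$.

Let $I$ attain the maximum at the *new* point $\theta'$, and write $\psi=\theta'-P_I\theta'$. Using the same $I$ at $\theta$ gives
$$F(\theta)\ge\|\psi-g(\phi_i-P_I\phi_i)\|^2+Q^{|I|}\lambda^2\ge F(\theta')-2g\langle\psi,\phi_i\rangle .\tag{4}$$
Since $\|\psi\|\le\|\theta'\|$, this proves the first claim of (i). If $|I|=n$, then $\psi=0$ and $F(\theta')=F_0\le F(\theta)$, so all the claims about $F(\theta')$ hold.

Suppose $|I|<n$, and let $\nu=Q^{|I|/2}\lambda\ge\lambda$. Comparing $I$ with the empty set gives $\|P_I\theta'\|\le\nu$. Comparing $I$ with $I\cup\{j\}$, for $j\notin I$, gives
$$\frac{\langle\psi,\phi_j\rangle^2}{\|\phi_j-P_I\phi_j\|^2}\ge(Q-1)\nu^2,\qquad\text{and hence}\qquad|\langle\psi,\phi_j\rangle|\ge6M^2\nu .$$
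Also $\|\theta-\psi\|\le\nu+M\lambda\le2M\nu$. So $|z_j-\langle\psi,\phi_j\rangle|\le2M^2\nu$ for every $j$, and we obtain:

- If $j\in I$, then $\langle\psi,\phi_j\rangle=0$ and $|z_j|\le2M^2\nu$.
- If $j\notin I$, then $|z_j|\ge4M^2\nu>\lambda$, and $z_j$ has the sign of $\langle\psi,\phi_j\rangle$.

By (4), an increase of $F$ requires $g\langle\psi,\phi_i\rangle>0$. In that case $i\notin I$ and $\operatorname{sign}(g)z_i>\lambda$. This completes (i).

An index $i$ that maximizes $|z_i|$ lies outside $I$. If $gz_i<0$, then (4) gives $F(\theta')\le F(\theta)-2\lambda|g|$. Finally, suppose $F(\theta)>F_0$ and repeat the argument with $g=0$. The maximizing set then has $|I|<n$, so $\max_j|z_j|>\lambda$. ∎

### A.4 A barrier

**Lemma 4.** *Let $X_t$ be an adapted process with $X_0\le a<b$, and let $\sigma$ be a stopping time. Let $U>0$ and $0<q\le1$. Suppose that whenever $t<\sigma$:*

- *$X_{t+1}\le\max\{X_t,a\}+U$;*
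- *if $X_t>a$, then $X_{t+1}\le X_t-4U/q$ with conditional probability at least $q$.*

*Then for every $T\ge0$,*
$$\Pr\big[X_t\ge b\text{ for some }t\le\min\{\sigma,T\}\big]\le(1+2T)\exp\Big(-\frac{q(b-a)}{4U}\Big).$$

*Proof.* Put $Z_t=\exp(q(X_t-a)/(4U))$, and let $t<\sigma$. If $X_t\le a$, then $Z_{t+1}\le e^{1/4}<2$. If $X_t>a$, the conditional expectation of $Z_{t+1}/Z_t$ is at most
$$(1-q)e^{q/4}+q/e\le(1-q)(1+q/2)+q/2\le1 .$$
So $Z_{\min\{t,\sigma\}}-2t$ is a supermartingale, and $Z_0\le1$. Stop it when $X_t\ge b$ or at time $\lfloor T\rfloor$, and apply Markov's inequality to $Z$. ∎

## Appendix B. Proof of Theorems 1 and 2

Fix an initialization in $G$. By linear independence, there is $C_4$ with $\|s\|_\infty\le C_4\|\sum_is_i\phi_i\|$ for all $s$. Fix $\delta\in(0,1/2]$ with $\delta C_4\sqrt{C_3+3}\le1/2$, and set
$$\rho=\frac{\epsilon}{2C_2},\qquad\lambda=\delta\rho,\qquad\rho'=\frac{\epsilon}{c_2}.$$
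If $c$ is small enough and $C$ is large enough, then (3) implies
$$h\le\lambda,\qquad C_2\rho^2+k^{-0.4}\le\lambda/2,\qquad c\epsilon\le\lambda/4,\qquad k^{-0.4}\le\rho\le\rho'\le c_2 .$$
In particular $k\lambda\ge k^{0.6}$, so constants and powers of $1/\lambda$ are $e^{o(k\lambda)}$.

Take $F$ from Lemma 3 and put $X_t=F(\theta^{(t)})$. Let $\sigma$ be the first time that $X_t\ge F_0+3\lambda^2$. For $t<\sigma$,
$$\|s^{(t)}\|_\infty\le C_4\sqrt{X_t}\le\rho/2 .$$
Since $h\le\rho/2$, we get $S_t\le\rho$ for all $t\le\sigma$. Lemma 2(i) now gives $R_t<\epsilon$ at these times, so $T_\epsilon\ge\sigma$. It also gives, for $t\le\sigma$ and $y\in\{\pm1\}$,
$$yz_i^{(t)}>\lambda\quad\Longrightarrow\quad yN^{(t)}(x_i)>k\lambda .\tag{5}$$
Together with Lemma 3(i), this shows that for $t<\sigma$,
$$X_{t+1}\le X_t\quad\text{unless}\quad\operatorname{sign}(g_t)\,N^{(t)}(x_{i_t})>k\lambda .\tag{6}$$

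**Theorem 2.** For the hinge loss, $g_t\ne0$ implies $\operatorname{sign}(g_t)N^{(t)}(x_{i_t})\le\beta\le k\lambda$.

For label smoothing, write $N=N^{(t)}(x_{i_t})$. Then $g_t=h\big(\pi-1/(1+e^{-N})\big)$ with $\pi\in\{p/2,\,1-p/2\}$. So $g_tN<0$ whenever $|N|>\log(2/p)$, and $\log(2/p)\le k\lambda$.

In both cases the exception in (6) never occurs. Thus $X_t\le F_0$ for all $t$, and $T_\epsilon=\sigma=\infty$.

**Lower bound in Theorem 1(a).** When the exception in (6) occurs, (2) gives $|g_t|\le he^{-k\lambda}$. Also $\|\theta^{(t+1)}\|\le nM\rho$ for $t<\sigma$. By Lemma 3(i), for a constant $C_5$,
$$X_{t+1}-X_t\le U:=C_5\lambda he^{-k\lambda}\qquad(t<\sigma).$$
Hence $T_\epsilon\ge\sigma\ge3\lambda^2/U\ge e^{k\lambda/2}/h\ge e^{c\epsilon k}/h$.

**Lower bound in Theorem 1(b).** The last bound on increments holds for any labels. We apply Lemma 4 with this $U$ and
$$a=F_0+2\lambda^2,\qquad b=F_0+3\lambda^2,\qquad q=\frac p{2n}.$$
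Let $t<\sigma$ and $X_t>a$, and let $i$ maximize $|z_i^{(t)}|$. Lemma 3(ii) gives $|z_i^{(t)}|>\lambda$.

With conditional probability at least $q$, the next sample is $(x_i,-\operatorname{sign}z_i^{(t)})$. By (5) it is misclassified, so $|g_t|\ge h/2$. Lemma 3(ii) then gives
$$X_{t+1}\le\max\{F_0,X_t-\lambda h\}=X_t-\lambda h .$$
Since $p\ge e^{-k\lambda/4}$, we have $\lambda h\ge4U/q$. Therefore
$$\Pr[T_\epsilon\le T]\le(1+2T)\exp\Big(-\frac{q\lambda e^{k\lambda}}{4C_5h}\Big)\le(1+2T)\exp\big(-e^{k\lambda/2}/h\big).$$
For $T=\exp(e^{c\epsilon k}/h)$ this tends to zero uniformly, because $c\epsilon\le\lambda/4$ and $h\le1$.

**Upper bounds.** Let $\sigma'$ be the first time that $S_t\ge\rho'$. Lemma 2(ii) gives $T_\epsilon\le\sigma'$. For $t<\sigma'$, Lemma 2(i) gives $|N^{(t)}(x_i)|\le C_6\epsilon k$ for all $i$. By (2),
$$|g_t|\ge\gamma:=\tfrac h2e^{-C_6\epsilon k}\qquad(t<\sigma').$$

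If $p=0$, each $s_i^{(t)}$ is monotone in $t$. Every step before $\sigma'$ then raises $\|s^{(t)}\|_1$ by at least $\gamma$. So $\sigma'\le n\rho'/\gamma+1\le e^{C\epsilon k}/h$ for $C$ large enough.

If $p>0$, divide time into blocks of length $\ell=\lceil2\rho'/\gamma\rceil$. Suppose every sample of some block is $(x_1,y_1)$. Then $\sigma'$ occurs by the end of that block, since otherwise $s_1$ would move by $2\rho'$ while staying in $(-\rho',\rho')$.

The blocks are independent, and each has this form with probability at least $(2n)^{-\ell}$. So one of the first $(2n)^{2\ell}$ blocks has this form, except with probability at most $\exp(-(2n)^\ell)$. This tends to zero uniformly, since $\ell\ge e^{C_6\epsilon k}$. Hence w.h.p.
$$\log T_\epsilon\le\log\ell+2\ell\log(2n)\le e^{C\epsilon k}/h .\qquad∎$$

## Appendix C. Proof of Theorem 3

As in [1], a step on $e_j$ changes only the $j$-th coordinate of each neuron. Since $d$ is fixed, it suffices to treat the input $e_1$. Write $s_t=s_1^{(t)}$ and $\xi_r=w_r^{(0)}\cdot e_1$, and define
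$$A_t=\min\Big\{1,\max_{u\le t}(-s_u)\Big\},\qquad B_t=\min\Big\{1,\max_{u\le t}s_u\Big\}.$$

A neuron that is inactive on $e_1$ stays inactive. So a positive neuron ($v_r=1$) is active at time $t$ exactly when $\xi_r>A_t$, and its preactivation is then $\xi_r+s_t$. A negative neuron is active exactly when $\xi_r>B_t$, with preactivation $\xi_r-s_t$. The output on $e_1$ is thus a function of the state $(s,A,B)$:
$$N(s,A,B)=\sum_{r\le k:\ \xi_r>A}(\xi_r+s)-\sum_{r>k:\ \xi_r>B}(\xi_r-s).$$
It is nondecreasing in $s$ for fixed $A,B$.

Apply the Glivenko–Cantelli theorem to the two groups of neurons. W.h.p., uniformly over $A,B\in[0,1]$ and $|s|\le2$, the fraction of active neurons is $(2-A-B)/4+o(1)$, and $N(s,A,B)/k=f(s,A,B)+o(1)$, where
$$\begin{aligned}f(s,A,B)&=\frac{B^2-A^2}4+s\Big(1-\frac{A+B}2\Big)\\&=B-\frac{(A+B)^2}4+(s-B)\Big(1-\frac{A+B}2\Big).\end{aligned}\tag{7}$$
Fix such an initialization. The slope in $s$ lies in $[0,1]$, so
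$$f\ge s-\frac{(A+B)^2}{4}\ \text{ if }s\le B,\qquad f\le s-\frac{(A+B)^2}{4}\ \text{ if }s\ge B .\tag{8}$$
There is also the symmetry $f(-s,B,A)=-f(s,A,B)$.

In Steps 1–3, the noise level $p>0$ is fixed and $q=p/(2d)$.

**Step 1. If $0<u\le1/2$ and $0<\tau<u-u^2$, then w.h.p. $A_{T(\tau)},B_{T(\tau)}<u$.**

Choose $\delta>0$ with $\Lambda:=u-u^2-4\delta>\tau$. For large $k$ we have $h\le\delta$. Let $\sigma$ be the first time that $|s_t|\ge u$.

Suppose $t<\sigma$ and $s_t\ge u-3\delta$. Then $s_t\le B_t$ and $A_t,B_t<u$, so (8) gives $N\ge\Lambda k$. Symmetrically, $N\le-\Lambda k$ if $s_t\le-(u-3\delta)$.

In either case, (2) shows that $|s_t|$ increases by at most $U=he^{-\Lambda k}$. With conditional probability at least $q$, it decreases by at least $h/2\ge4U/q$. If instead $|s_t|<u-3\delta$, then $|s_{t+1}|\le u-2\delta$.

Lemma 4, applied to $|s_t|$ with $a=u-2\delta$ and $b=u$, gives
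$$\Pr[\sigma\le T(\tau)]\le(1+2T(\tau))\exp\big(-q\delta e^{\Lambda k}/(2h)\big)\to0 .$$

**Step 2. Let $\sigma_0$ be the first time at which no neuron is active on $e_1$. If $0<\tau<1/2$, then w.h.p. $|s_t|\le k$ for all $t\le\min\{\sigma_0,T(\tau)\}$.**

Suppose $t<\sigma_0$ and $s_t\ge k/2$. No negative neuron is active, so some positive neuron is, and $N\ge s_t\ge k/2$. The case $s_t\le-k/2$ is symmetric. As in Step 1, Lemma 4 applies to $|s_t|$ and $\sigma_0$, now with $a=k/2+1$, $b=k$ and $U=he^{-k/2}$. Its bound tends to zero because $\tau<1/2$.

**Step 3. Let $0<u\le1$ and $m=\max_{0\le v\le u}(v-v^2)$. If $m<\tau<1/2$, then w.h.p. either $\sigma_0\le T(\tau)$ or $A_{T(\tau)},B_{T(\tau)}\ge u$.**

Choose $\delta>0$ with $m+3\delta<\tau$. From any state with $|s|\le k$, we construct a sequence of samples that leads to $\min\{A,B\}\ge u$. It proceeds in rounds, each of which raises the smaller of $A$ and $B$.

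Suppose a round starts with $B=B_*\le A$ and $B_*<u$; the other case is symmetric. Then $s\le B_*$. Present $(e_1,+1)$ until $s\ge B_*+\delta$. Before each of these steps we have $s<B_*+\delta$, $A\ge B_*$ and $B_*\le B\le B_*+\delta$. By monotonicity in $s$ and (8),
$$\frac Nk\le f(B_*+\delta,A,B)+o(1)\le B_*+\delta-B_*^2+o(1)\le m+2\delta .$$
So each step raises $s$ by at least $\frac h2e^{-(m+2\delta)k}$. The round covers a distance of at most $k+2$. It ends with $|s|\le2$ and $B\ge\min\{1,B_*+\delta\}$.

At most $2\lceil1/\delta\rceil$ rounds are needed. For large $k$, the whole sequence therefore has length at most $\ell=\lceil e^{(m+3\delta)k}/h\rceil$.

Divide time into blocks of length $\ell$. Given the past, a block that starts with $|s|\le k$ begins with the required sequence with probability at least $q^\ell$. Hence the probability that $|s_t|\le k$ and $\min\{A_t,B_t\}<u$ for all $t\le T(\tau)$ is at most
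$$(1-q^\ell)^{\lfloor T(\tau)/\ell\rfloor}.$$
This tends to zero because $\ell=o(\log T(\tau))$. Step 2 completes the argument.

**Items 1 and 2.** For $0<\tau<1/4$, let $u_\tau=(1-\sqrt{1-4\tau})/2$ be the smaller root of $u-u^2=\tau$. Apply Step 1 with $u$ slightly above $u_\tau$. This bounds $A$ and $B$ from above, and it also shows that $\sigma_0>T(\tau)$. Then apply Step 3 with $u$ slightly below $u_\tau$. We conclude that $A_{T(\tau)}$ and $B_{T(\tau)}$ tend to $u_\tau$ in probability. The active fraction therefore tends to
$$\frac{1-u_\tau}2=\frac{1+\sqrt{1-4\tau}}4 .$$

For $1/4<\tau<1/2$, apply Step 3 with $u=1$, so that $m=1/4$. Both alternatives mean that no neuron is active. Larger $\tau$ follow because inactive neurons stay inactive.

**Item 3.** Let $p=0$ and, by symmetry, $y_1=1$. Then $s_t$ is nondecreasing and $A_t=0$. While $s_t<1$ we have $B_t=s_t$, so (7) gives $N/k=s_t-s_t^2/4+o(1)\le0.8$. Hence $\lceil2e^{0.8k}/h\rceil$ presentations of $e_1$ bring $B_t$ to $1$. W.h.p. that many occur before time $e^k/h$. From then on the active fraction is constant and equal to $1/4+o(1)$. ∎

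## Appendix D. Proof of Theorem 4

We use the state $(s,A,B)$ and formula (7), which do not depend on the loss. Almost surely, $N^{(0)}(e_1)\ne0$ if some neuron is active. Whenever $N\ne0$, a misclassified sample on $e_1$ eventually arrives, because $p>0$. The next change of $s$ is then $-h\operatorname{sign}N$.

By symmetry assume $N^{(0)}(e_1)>0$. The first update leads to the state $(-h,h,0)$. By (7),
$$f(-h,h,0)=-h+\frac{h^2}4,\qquad f(0,h,0)=-\frac{h^2}4,\qquad f(\pm h,h,h)=\pm h(1-h).$$
These are nonzero constants, so w.h.p. $N$ has the same sign as $f$ in these four states. The next three states are therefore $(0,h,0)$, $(h,h,h)$ and $(0,h,h)$.

From $(0,h,h)$ the process can move only to $(\pm h,h,h)$, and from there it returns to $(0,h,h)$. So $A=B=h$ forever, and the final active fraction is $(2-2h)/4+o(1)=(1-h)/2+o(1)$. ∎
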